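# How Many Ways to Disagree?

Claude

*Autonomous unpublished manuscript*

## Finite Model Reasoning in Guarded Standpoint Logics

**Abstract.** Standpoint logic represents conflicting perspectives on one domain by sets of precisifications. If modalities apply only to sentences, few precisifications suffice. If they apply to relations, for instance to declare a role rigid, infinitely many may be required. We show that finite model reasoning nevertheless remains decidable for two guarded base logics.

Our main result is that finite satisfiability is decidable for the constant-free guarded two-variable fragment with counting, extended by unrestricted standpoint modalities. This covers $\mathcal{ALCQI}$ TBoxes with rigid and modalised roles. The proof combines linear programming duality, Ramsey theory and Gröbner bases, and gives no elementary time bound. For guarded negation logic with guarded modalities, which contains the guarded fragment with unrestricted modalities, finite satisfiability is 3ExpTime-complete.

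We also determine how many precisifications are needed when finitely many suffice and the domain is arbitrary. The number is triply exponential for the first logic and fourfold exponential for the second, and both heights are optimal.

## 1 Introduction

Knowledge sources that disagree about their vocabulary usually still agree on some of the relations in their domain. A formalism for integrating them should keep the disputed notions apart and the shared relations fixed. The domains in question, such as land registers or river networks, are also typically finite, and reasoning should be able to use this fact.

**Example 1.** Several authorities share a map showing which watercourse feeds which (W1). They disagree on what counts as a river, but all accept that a river feeds only rivers (W2). A tributary feeds something that, from the hydrological standpoint $\mathsf H$, is conceivably a river while the tributary is not (W3).

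- (W1) $\forall xy\,(\mathit{feeds}(x,y)\to\Box_*\,\mathit{feeds}(x,y))$
- (W2) $\Box_*\,\forall xy\,(\mathit{feeds}(x,y)\to(\mathit{River}(x)\to \mathit{River}(y)))$
- (W3) $\forall x\,(\mathit{Trib}(x)\to\exists y\,(\mathit{feeds}(x,y)\wedge\Diamond_{\mathsf H}(\mathit{River}(y)\wedge\neg \mathit{River}(x))))$

These axioms are consistent with $\forall x\,\mathit{Trib}(x)$. Take the natural numbers with their successor relation, and let the $i$-th precisification call the numbers above $i$ rivers. However, the set of precisifications in which a watercourse is a river grows strictly along each edge supplied by (W3). With finitely many precisifications, or a finite domain, we can therefore infer $\exists x\,\neg\mathit{Trib}(x)$.

Gómez Álvarez, Rudolph and Strass [11] introduced first-order standpoint logic (FOSL). They gave a translation $\mathrm{Trans}_n$ into first-order logic that captures satisfiability with $n$ precisifications, and showed that a linear $n$ suffices when modalities apply only to sentences. They closed by asking which restrictions guarantee models of reasonable size beyond that case, and named rigid predicates as a desirable feature.

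Later work settled the *monodic* case, where modalities see at most one free variable, for two-variable logic with counting, including finite satisfiability [10]. Axioms (W1) and (W3) are not monodic. For the description logic $\mathcal{ALCQI}$ with S5-modalised roles, satisfiability over arbitrary models is decidable [2], but Example 1 shows that finite models behave differently. To our knowledge, their decidability was unknown.

We study two questions about a sentence: whether it has a model with a finite domain, and whether it has one with finitely many precisifications. For each fixed $n$, both reduce to the base logic. The difficulty is to know when to stop increasing $n$. Our results are as follows.

| Logic | Finite domain | Finitely many precisifications | Number needed in the latter case |
|---|---|---|---|
| Standpoint-GC² | decidable, 2ExpTime-hard | 2ExpTime-complete | triply exponential |
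| Standpoint-GNFO and Standpoint-GF | 3ExpTime-complete | the same problem | fourfold exponential |

Here GC² is the guarded two-variable fragment with counting and without constants, GF is the guarded fragment, and GNFO is the guarded negation fragment. Modalities are unrestricted over GC² and GF. Over GNFO they are guarded in the same way as negation.

We first define the logics and remove the modalities (Section 2). We then prove the main result, on finite domains with counting (Section 3). Next we bound the number of precisifications (Section 4), and show that the bounds are optimal and that unguarded two-variable logic makes both problems undecidable (Section 5). Section 6 returns to the example.

## 2 Guarded Standpoint Logics

We write $[n]=\{1,\dots,n\}$, $\exp_0(m)=m$ and $\exp_{j+1}(m)=2^{\exp_j(m)}$. A word of length $n\ge1$ is a function on $[n]$, and maps on letters are applied to words position by position. The size $|\varphi|$ of a formula is its length, with numbers in binary.

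### 2.1 Syntax and Semantics

We use FOSL as in [11], with equality. *Standpoint expressions* $\mathsf e$ are built from standpoint symbols and $*$ using $\cup,\cap,\setminus$.

A *standpoint structure* $\langle\Delta,\Pi,\sigma,\gamma\rangle$ has a non-empty domain $\Delta$ and a non-empty set $\Pi$ of *precisifications*. The map $\sigma$ assigns subsets of $\Pi$ to standpoint symbols, and extends to expressions with $\sigma(*)=\Pi$. The map $\gamma$ assigns to each precisification a first-order structure on $\Delta$. Constants have the same value in all these structures.

The formula $\Box_{\mathsf e}\psi$ holds under an assignment if $\psi$ holds under it at every $\pi\in\sigma(\mathsf e)$, and $\Diamond_{\mathsf e}$ abbreviates $\neg\Box_{\mathsf e}\neg$. A *model* of a sentence satisfies it at every precisification. A predicate $P$ is made *rigid* by the axiom $\forall\bar x\,(P(\bar x)\to\Box_*P(\bar x))$.

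**Definition 1.** *Standpoint-GC²* has the variables $x,y$, predicates of arity at most two, equality, and no constants. Its formulas are obtained from atoms by $\neg$, $\wedge$, $\Box_{\mathsf e}$ and the following quantifiers, also with $x$ and $y$ exchanged:

- $\exists x\,\psi$, where $\psi$ has no free variable other than $x$;
- $\exists^{\ge k}y\,(\alpha\wedge\psi)$, where $\alpha$ is $R(x,y)$ or $R(y,x)$ for a binary predicate $R$.

**Definition 2.** *Standpoint-GNFO* allows constants and arbitrary arities. Its *formulas* $\beta$ and *queries* $q$ are given by
$$\beta::=q\mid\neg\beta\mid\beta\wedge\beta\mid\Box_{\mathsf e}\beta,\qquad q::=\alpha\mid\alpha\wedge\beta\mid q\wedge q\mid q\vee q\mid\exists x\,q .$$
Here $\alpha$ is a relational atom, an equality or $\top$. In $\alpha\wedge\beta$, every free variable of $\beta$ must occur in $\alpha$. *Standpoint-GF* is the sublogic whose queries are atoms or have the form $\exists\bar y\,(\alpha\wedge\beta)$.

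Thus Standpoint-GF is the guarded fragment with modalities allowed anywhere. A sentence without modalities is called *plain*. Distributing guards over Boolean connectives shows that the plain sentences of Definition 2 are, up to equivalence, those of GNFO [3].

**Definition 3.** A sentence is *$n$-satisfiable* if it has a model with $|\Pi|=n$, and *$\Pi$-finitely satisfiable* if it is $n$-satisfiable for some finite $n$. It is *finitely satisfiable* if it has a model with finite $\Delta$.

Precisifications can be duplicated, so $n$-satisfiability is monotone in $n$. Over a finite domain, only finitely many precisifications differ on the symbols of a given sentence. Hence finite satisfiability implies $\Pi$-finite satisfiability.

### 2.2 Translation to Plain Sentences

Let some predicates $P$ come with a further predicate $\hat P$ of the same arity, called the *shadow* of $P$.

**Definition 4.** An *$n$-fold model* of a plain sentence $\Phi$ is a tuple $(\mathfrak A_1,\dots,\mathfrak A_n)$ of models of $\Phi$, with a common domain and common constants, such that $\hat P^{\mathfrak A_i}=\bigcup_jP^{\mathfrak A_j}$ for every $i$ and every $P$ that has a shadow.

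**Lemma 1.** *From a sentence $\varphi$ of either logic, one can compute in polynomial time a plain sentence $\Phi$ of the same logic with the following property. For all $n$ and $\Delta$, the sentence $\varphi$ has a model with domain $\Delta$ and $n$ precisifications iff $\Phi$ has an $n$-fold model with domain $\Delta$.*

*Proof.* Treat standpoint symbols as nullary predicates, so that each $\mathsf e$ becomes a propositional formula. Give every predicate of $\varphi$ a shadow. For an atom $\alpha$, obtain $\hat\alpha$ by replacing its predicate with the shadow, leaving equalities and $\top$ unchanged.

Assign to each modal subformula occurrence a *guard* containing its free variables. In Standpoint-GNFO, this is the atom of the nearest enclosing $\alpha\wedge\beta$, or $\top$ if there is none. In Standpoint-GC², it is $\top$, $x=x$ or $y=y$ if there are fewer than two free variables, and otherwise the atom of the nearest enclosing quantifier.

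Working from the inside out, replace each occurrence $\Box_{\mathsf e}\psi(\bar x)$ with guard $\alpha$ by $\neg\hat X(\bar x)$, where $X$ is fresh. Add the universal closure of
$$\hat\alpha\to\big(X(\bar x)\leftrightarrow(\mathsf e\wedge\neg\psi)\big).$$
In an $n$-fold model, $\hat\alpha$ has the same value in all members and is implied by $\alpha$. By induction, each replacement therefore preserves truth values in all members under all assignments satisfying $\hat\alpha$. These are the only assignments on which the enclosing formula depends. Conversely, any model of $\varphi$ is expanded by defining each $X$ as $\mathsf e\wedge\neg\psi$ and each shadow as the required union. ∎

A word of truth assignments to a common set of atoms is *coherent* if every letter satisfies $\hat P(\bar a)$ exactly when some letter satisfies $P(\bar a)$. Coherence depends only on the set of letters that occur.

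## 3 Finite Domains for Standpoint-GC²

Without modalities, finite satisfiability with counting reduces to linear constraints on the numbers of elements of each type [17, 18]. In an $n$-fold model, an element has a word of $n$ types. We thus obtain one linear system for each $n$, and must decide whether any of them is solvable.

### 3.1 Coping with Counting

Fix a plain GC² sentence $\Phi$. A *1-type* is a truth assignment to the relational atoms with variables among $\{x\}$, including nullary atoms. A *2-type* $\tau$ does the same for $\{x,y\}$ and describes a pair of distinct elements. We write $\mathrm{src}(\tau)$ for its restriction to $x$, and $\tau^-$ for the result of exchanging $x$ and $y$. It is *silent* if all atoms containing both variables are false.

Let $\mathcal F$ be the set of binary predicates, and let $K\ge1$ bound the numbers in $\Phi$. A *degree* is a vector in $\{0,\dots,K\}^{\mathcal F}$, and $\oplus$ is addition truncated at $K$. The degree $\delta(\tau)$ has entry 1 at $F$ if $F(x,y)$ is true in $\tau$, and 0 otherwise. The degree of an element $a$ is the $\oplus$-sum of $\delta(\mathrm{tp}(a,b))$ over all $b\ne a$.

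**Lemma 2.** *After adding linearly many predicates without shadows, one can compute in exponential time*

- *a set $\mathrm{Adm}$ of 2-types that is closed under inversion and contains all silent types, and*
- *a set $\mathrm{Fin}$ of pairs consisting of a 1-type and a degree,*

*such that the models of $\Phi$ are exactly the reducts of the structures in which all 2-types lie in $\mathrm{Adm}$ and each element has its 1-type and degree in $\mathrm{Fin}$.*

*Proof.* Eliminate quantifiers from the inside out.

For $\exists^{\ge k}y\,(\alpha\wedge\psi)$, take a fresh binary $F$ and require $F(x,y)\leftrightarrow\alpha\wedge\psi$ of all pairs of distinct elements. Replace the formula by a fresh atom $U(x)$. Require $U(x)$ to hold iff the $F$-entry of the degree, plus one if $(\alpha\wedge\psi)(x,x)$ holds, is at least $k$.

For a sentence $\exists x\,\psi$, take a fresh binary $F$ and require $F(x,y)\to\psi(y)$ of all pairs of distinct elements. Replace the sentence by a fresh nullary $U$. At each element require $\psi(x)\to U$, and require that $U$ implies $\psi(x)$ or a positive $F$-entry.

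Finally, require the remaining propositional formula at each element. Silent types meet all the requirements on pairs. ∎

We describe an element by listing its neighbours one at a time. Let $\Sigma$ consist of the triples $(t,c,b)$ of a 1-type, a degree and a bit. Let $\Lambda$ consist of the tuples $\lambda=(\tau,c,b,b')$ with $\tau\in\mathrm{Adm}$, a degree $c$ and bits $b\le b'$. Put
$$\mathrm{pre}(\lambda)=(\mathrm{src}\,\tau,\,c,\,b),\quad \mathrm{post}(\lambda)=(\mathrm{src}\,\tau,\,c\oplus\delta(\tau),\,b'),\quad \mathrm{link}(\lambda)=\tau .$$

- A word over $\Sigma$ is *initial* if its 1-types are coherent and all its degrees and bits are zero.
- A word over $\Sigma$ is *final* if $(t,c)\in\mathrm{Fin}$ for each of its letters.
- A word over $\Lambda$ is a *step* if its 2-types are coherent and some letter has $b<b'$.

A *profile* is a sequence $w_0,u_1,w_1,\dots,u_r,w_r$, with $r\ge0$, in which each $u_j$ is a step, $\mathrm{pre}(u_j)=w_{j-1}$, $\mathrm{post}(u_j)=w_j$, and $w_r$ is final. The bits act as a clock. Every step increases the number of ones, so steps cannot form cycles.

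### 3.2 Translation into Balance Systems

**Definition 5.** A *balance system* consists of finite alphabets $A,B$ and finitely many *rules*. A rule is a non-empty set $S\subseteq A$ together with a formal integer combination $\sum_j a_jf_j$ of maps $f_j:S\to B$. Different rules have different sets $S$.

An *instance* of the rule is a word $u$ whose set of letters is exactly $S$. If $u$ has length $n$, its *effect* is
$$\partial u=\sum_ja_j\,[f_j(u)]\ \in\ \mathbb Q^{B^n},$$
where $[w]$ is the basis vector of the word $w$. The system is *solvable* if, for some $n$, a non-empty finite multiset of instances of length $n$ has total effect zero.

For $\Phi$, let $A$ be the disjoint union of $\Lambda$ and two copies of $\Sigma$, and let $B=\Sigma\uplus\mathrm{Adm}$. The instances and their effects are:

- initial words $w$ over the first copy, with effect $[w]$;
- final words $w$ over the second copy, with effect $-[w]$;
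- steps $u$, with effect $[\mathrm{post}(u)]-[\mathrm{pre}(u)]+[\mathrm{link}(u)]-[\mathrm{link}(u)^-]$.

Being initial, final or a step depends only on the set of letters, so this defines a balance system.

**Lemma 3.** *This system is solvable iff, for some $n$, the sentence $\Phi$ has an $n$-fold model with a finite domain.*

*Proof.* Given such a model, duplicate members until $n\ge|\Delta|$. For an element $a$, list the other elements as $b_1,\dots,b_r$. Let position $i$ of $w_j$ hold the 1-type of $a$ in $\mathfrak A_i$, the degree contributed there by $b_1,\dots,b_j$, and a bit that is 1 iff $i\le j$. Together with the 2-types of $(a,b_j)$, this gives a profile with initial $w_0$. Collect $w_0$, the steps and $w_r$ for all $a$. The terms over $\Sigma$ telescope, and the link terms of $(a,b)$ and $(b,a)$ cancel.

Conversely, take a solution and double it. Its coordinates in $\Sigma^n$ express flow conservation in the acyclic graph of steps. The solution therefore splits into a non-empty multiset $V$ of profiles that start with initial words.

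Its coordinates in $\mathrm{Adm}^n$ say that each word of 2-types is the link of as many steps as its inverse. By doubling, self-inverse words occur an even number of times. So the steps can be partitioned into a set $E$ of ordered pairs with mutually inverse links.

Take the vertex set $V\times\mathbb Z_3^E$. If $e\in E$ pairs a step $u$ of $v$ with a step of $v'$, join $(v,z)$ to $(v',z+\mathbf 1_e)$ for every $z$, and label this ordered pair with $\mathrm{link}(u)$. There are no loops or parallel edges, because the vectors $\pm\mathbf 1_e$ are non-zero and pairwise distinct. Each vertex $(v,z)$ has exactly one edge for each step of $v$.

Let $\Delta$ be one connected component. Define $\mathfrak A_i$ by reading 1-types and 2-types at position $i$. By connectedness, all elements agree on the nullary atoms. Non-adjacent pairs receive silent types. Degrees are those recorded in the final words, so $\mathfrak A_i\models\Phi$ by Lemma 2. Coherence gives the condition on shadows. ∎

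### 3.3 Certificates of Unsolvability

Fix an arbitrary balance system. We show that unsolvability for all $n$ has a single finite witness.

A surjection $s:[n]\to[m]$ is *ordered* if $\min s^{-1}(1)<\dots<\min s^{-1}(m)$. For a word $w$ of length $m$, we then call $w\circ s$ an *expansion* of $w$. We use the following immediate facts.

- Ordered surjections compose. If $s$ and $t\circ s$ are ordered, then so is $t$.
- The map $w\mapsto w\circ s$ preserves the strict lexicographic order.
- Its linear extension $s^*$ satisfies $\partial(u\circ s)=s^*\partial u$.
- Every word is, in a unique way, an expansion of a word without repeated letters. That word is its *pattern*, and expansion does not change it.

A pair of words of equal length is read as a word of pairs. Pairs of instances thus have finitely many patterns, each of length at most $|A|^2$.

**Definition 6.** Let $\rho$ assign a value in $\mathbb Q_{\ge0}\cup\{\infty\}$ to each pattern of a pair of instances. Write $\rho(u,v)$ for the value at the pattern of $(u,v)$, and $u\preccurlyeq v$ if $\rho(u,v)<\infty$. Then $\rho$ is a *certificate* if:

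- **(C1)** on the instances of each length, $\preccurlyeq$ is total and transitive, and $\rho(v,v)=1$;
- **(C2)** for every instance $v$ and all rationals $\lambda_u$, if $\sum_{u\preccurlyeq v}\lambda_u\,\partial u=0$ then $\sum_{u\preccurlyeq v}\lambda_u\,\rho(u,v)=0$.

The coefficients in (C2) may be negative. This makes (C2) a question of linear algebra, which Section 3.4 will exploit.

We need the theorem of Graham and Rothschild [12] in the following form. *For all $l\le k$ and $r$ there is $n$ such that, for every $r$-colouring of the ordered surjections $[n]\to[l]$, there is an ordered surjection $s:[n]\to[k]$ for which all $t\circ s$, with $t:[k]\to[l]$ an ordered surjection, have the same colour.*

**Lemma 4.** *A balance system is unsolvable iff it has a certificate.*

*Proof.* Suppose there are both a certificate and a solution with multiplicities $\lambda_u$. By (C1), the solution contains a $\preccurlyeq$-greatest instance $v$. Then $\sum_u\lambda_u\rho(u,v)\ge\lambda_v>0$, contradicting (C2).

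Now suppose the system is unsolvable. By Gordan's theorem of the alternative, there is for each $n$ a linear functional $y_n$ with $y_n(\partial u)>0$ for all instances $u$ of length $n$.

Fix $k\ge|A|^2$. Colour each pair $(u,v)$ of instances of length $n$ by
$$\left\lfloor k\cdot\frac{y_n(\partial u)}{y_n(\partial u)+y_n(\partial v)}\right\rfloor .$$
The pairs with a given pattern of length $l$ correspond to the ordered surjections $[n]\to[l]$. Choose $n$ large enough to apply the Graham–Rothschild theorem once for each pattern in succession. We obtain an ordered $s:[n]\to[k]$ such that, for instances $u,v$ of length $k$, the colour of $(u\circ s,v\circ s)$ depends only on the pattern of $(u,v)$.

Put $h_k(u)=y_n(s^*\partial u)$. This function is positive and respects every linear dependency among effects. Moreover, $h_k(u)/(h_k(u)+h_k(v))$ lies in an interval of length $1/k$ that depends only on the pattern. Pass to a subsequence of the $k$ along which these intervals converge for all patterns. For each pattern, the ratios $h_k(u)/h_k(v)$ then converge in $[0,\infty]$, whichever pairs of that pattern are chosen. Let $\rho$ be the limit.

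To verify the conditions, fix a length $m$. For $k\ge m$ choose an ordered $t_k:[k]\to[m]$. All instances $u,v$ of length $m$ satisfy
$$\rho(u,v)=\lim_k\frac{h_k(u\circ t_k)}{h_k(v\circ t_k)} .$$
This gives $\rho(v,v)=1$. A ratio and its reciprocal cannot both tend to infinity, and finite limits multiply, so (C1) holds. For (C2), a dependency yields $\sum_u\lambda_uh_k(u\circ t_k)=0$. Divide by $h_k(v\circ t_k)$ and take the limit.

It remains to make $\rho$ rational. Keep its zero and infinite values. The other values are a positive solution of a system of linear equations with rational coefficients in finitely many unknowns. Such a system also has a positive rational solution. ∎

### 3.4 Checking a Certificate

Condition (C2) still concerns words of all lengths. We decide it with a version of Buchberger's criterion. Termination rests on the following fact, due to Sam and Snowden [19].

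**Lemma 5.** *Expansion is a well-quasi-order on the words over a finite alphabet.*

*Proof.* Tag the first occurrence of each letter in each word. By Higman's lemma [14], every infinite sequence contains a word $w$ and a later word $w'$ with the same set of letters, such that tagged $w$ is a scattered subword of tagged $w'$.

Send each matched position of $w'$ to its partner in $w$. Send every other position to the first occurrence of its letter in $w$. All first occurrences in $w'$ are matched, so the least preimage of each position of $w$ is its partner. The resulting map $s$ is therefore ordered, and $w'=w\circ s$. ∎

**Lemma 6.** *It is decidable whether a given $\rho$ is a certificate.*

*Proof.* Condition (C1) involves at most three instances at a time, so it suffices to check lengths up to $|A|^3$.

For (C2), order $B$ linearly and add a least letter $\star$. For an instance $v$ of length $n$, let
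$$M_v=\mathrm{span}\{\,\partial u+\rho(u,v)\,[\star^n]\ :\ u\preccurlyeq v\,\}.$$
Let $\mathrm{lead}(g)$ be the lexicographically greatest word occurring in a non-zero vector $g$. For ordered $s$, we have $s^*M_v\subseteq M_{v\circ s}$ and $\mathrm{lead}(s^*g)=\mathrm{lead}(g)\circ s$. Put
$$L=\{(v,\mathrm{lead}(g)) : v\text{ an instance},\ 0\ne g\in M_v\}.$$
Membership in $L$ is decidable by Gaussian elimination. Since $\star^n$ is the least word, (C2) fails iff $L$ contains a word $(v,\star^n)$.

Call $N\ge|A|^2$ *stable* if every word of $L$ of length at most $N^2$ is an expansion of a word of $L$ of length at most $N$. Stability is decidable. By Lemma 5, $L$ has finitely many minimal elements, so a stable $N$ exists and can be found by search.

*Claim. If $N$ is stable, every word of $L$ is an expansion of a word of $L$ of length at most $N$.*

The claim reduces (C2) to lengths at most $N$, and so proves the lemma.

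Call a vector of $M_v$ *short* if it equals $s^*g_0$, where $v=v_0\circ s$, $|v_0|\le N$ and $g_0\in M_{v_0}$. The generators of $M_v$ are short, because $(u,v)$ is an expansion of its pattern. Write a given non-zero $g\in M_v$ as a sum of non-zero short vectors. Choose the sum so that the greatest leading word $b$ of a summand is least and, subject to this, is attained by the fewest summands. If only one summand attains $b$, then $b=\mathrm{lead}(g)$, and that summand proves the claim for $(v,b)$.

Otherwise, take two such summands $g_i=s_i^*g_i'$ for $i=1,2$, with $v=v_i\circ s_i$, $|v_i|\le N$ and $g_i'\in M_{v_i}$. Let $s$ be the ordered surjection that identifies two positions iff both $s_1$ and $s_2$ do. Then $s_i=t_i\circ s$ with $t_i$ ordered, and $v'=v_1\circ t_1=v_2\circ t_2$ has length at most $N^2$.

Choose $\kappa$ so that $b$ cancels in $g_2-\kappa g_1$. This vector equals $s^*d$, where
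$$d=t_2^*g_2'-\kappa\,t_1^*g_1'\in M_{v'} .$$
By stability, the leading word of any non-zero vector of $M_{v'}$ can be cancelled by a short vector. Repeated cancellation writes $d$ as a sum of short vectors whose leading words are at most $\mathrm{lead}(d)$; the sum is empty if $d=0$. Applying $s^*$ writes $g_2-\kappa g_1$ as a sum of short vectors with leading words below $b$. Replacing $g_1+g_2$ by this sum and $(1+\kappa)g_1$ contradicts our choice. ∎

**Theorem 1.** *Solvability of balance systems is decidable.*

*Proof.* Search in parallel for a solution and for a certificate. Both can be recognised, the latter by Lemma 6. By Lemma 4, exactly one search succeeds. ∎

Lemmas 1 and 3 now yield our main result.

**Theorem 2.** *Finite satisfiability of Standpoint-GC² sentences is decidable.*

**Corollary 1.** *Concept satisfiability with respect to a general TBox over finite domains is decidable for $\mathcal{ALCQI}$ with standpoint modalities on concepts and axioms, rigid roles, and modalised roles $\Diamond_*R$ and $\Box_*R$. This includes the logic $\mathrm{S5}_{\mathcal{ALCQI}}$ of [2].*

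*Proof.* Name each modalised role by a fresh predicate $R'$. For $\Diamond_*R$, add the universal closures of $R\to\Box_*R'$ and $R'\to\Diamond_*R$. For $\Box_*R$, add those of $R'\to\Box_*R$ and $R\to(\Box_*R\to R')$. The standard translation then lands in Standpoint-GC². ∎

## 4 Small Model Property for Precisifications

We turn to $\Pi$-finite satisfiability. The domain may now be an infinite tree, so closure conditions replace the linear equations.

### 4.1 Closure Systems

For $w,w'\in Q^n$, let $\mathrm{gr}(w,w')=\{(w_i,w_i'):i\in[n]\}$.

**Definition 7.** A *closure system* consists of a finite alphabet $Q$ and $d\ge1$ *demands*, each a set of binary relations on $Q$. A non-empty $W\subseteq Q^n$ is *closed* if, for every $w\in W$ and every demand $\mathcal G$, some $w'\in W$ has $\mathrm{gr}(w,w')\in\mathcal G$.

**Lemma 7.** *Whether a closed set exists for some $n$ is decidable in time $2^{\mathrm{poly}(|Q|+d)}$. If one exists, then one exists with $n\le\exp_2(O(|Q|^3))$.*

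This is a variant of the population control theorem of Bertrand et al. [4], and the proof adapts their capacity game and tracking lists. We give it in full because our demands are arbitrary sets of relations.

*Proof.* Consider a game between Builder and Challenger. Builder chooses a non-empty $S_0\subseteq Q$. In round $j$, Challenger names a demand and Builder picks from it a relation $G_j$ with domain $S_j$. Its range is $S_{j+1}$.

For $i\le j$ and $q\in S_j$, let $\mathrm{anc}_i^j(q)\subseteq S_i$ be the set of letters from which $q$ is reachable through $G_i,\dots,G_{j-1}$. Write $q\sim_i^jq'$ if these sets are equal for $q$ and $q'$. Round $j$ *leaks for $i$* if $G_j$ contains edges $(q,r)$ and $(q',r)$ with $q\not\sim_i^jq'$. Builder wins if the play is infinite and, for each $i$, only finitely many rounds leak for $i$. Two facts follow from the definitions.

- **(a)** For $i\le i'\le j$, the relation $\sim_{i'}^j$ refines $\sim_i^j$. Hence a round $j$ that leaks for $i$ also leaks for $i'$.
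- **(b)** If round $j$ does not leak for $i$, then $\mathrm{anc}_i^{j+1}(r)=\mathrm{anc}_i^j(q)$ for all $(q,r)\in G_j$. If in addition ${\sim_i^j}={\sim_{i'}^j}$, then the round does not leak for $i'$, and ${\sim_i^{j+1}}={\sim_{i'}^{j+1}}$.

*A closed set lets Builder win.* She follows words $w^0,w^1,\dots$ of the set and plays $\mathrm{gr}(w^j,w^{j+1})$. For fixed $i$, the sum $\sum_{k\in[n]}|\mathrm{anc}_i^j(w^j_k)|$ never decreases, increases at every leak for $i$, and is at most $n|Q|$.

*The game reduces to a parity game.* A deterministic automaton keeps a list of the composites of $G_i,\dots,G_{j-1}$ for selected start times $i$, oldest first. Initially the list holds the identity on $S_0$. In round $j$ the automaton:

1. notes the entries for which the round leaks;
2. composes all entries with $G_j$ and appends the identity on $S_{j+1}$;
3. deletes every entry whose equivalence $\sim$ equals that of its predecessor.

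By (a), at most $|Q|$ entries remain, so there are $Z=2^{O(|Q|^3)}$ states. A deletion at place $l$ has priority $2l$, and a leak there has priority $2l+1$. The automaton emits the least priority arising in the round, or $2|Q|+4$ if there is none. It accepts if the least priority emitted infinitely often is even.

Let $m\ge1$ entries survive forever. Eventually they occupy the first $m$ places, and place $m+1$ sees infinitely many deletions. So the automaton accepts iff the surviving entries have only finitely many leaks. This certainly holds if Builder wins.

Conversely, suppose it holds, and fix $i$. After the last leak for entry $m$, some entry with start time $i'\ge i$ is deleted at place $m+1$. By (b), no later round leaks for $i'$. By (a), none leaks for $i$.

Parity games are positionally determined, and a game of size $g$ with $p$ priorities is solvable in time $g^{O(p)}$ [21]. This gives the time bound.

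*A winning strategy loses few positions.* Fix a positional winning strategy, a play following it up to time $j$, and $r\in S_j$. Put $U_i=\mathrm{anc}_i^j(r)$. Call round $i<j$ *lossy* if $G_i$ has an edge from $U_i$ to a letter outside $U_{i+1}$. We show that at most $J=Z\cdot2^{|Q|}$ rounds are lossy.

Otherwise, two lossy rounds $i<i+p$ begin with the same automaton state and the same set $U$. Challenger can repeat the $p$ rounds between them forever, and Builder wins the resulting play. Extend the sets $U_l$ periodically and put $T_l=S_l\setminus U_l$. Edges from $T_l$ end in $T_{l+1}$.

Let $D_l\subseteq T_l$ be the set of letters reachable at time $l$ from $T_i$ at time $i$, and let $H$ be the composite relation of one period. The sets $D_{i+kp}=H^k(T_i)$ decrease with $k$, so they stabilise at some $D$. After the last leak for $i$, fact (b) shows that no edge enters $D_{l+1}$ from outside $D_l$.

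Take a later lossy edge and extend it to an infinite path. The path starts outside $D_l$, so it stays outside these sets forever. But it remains in the sets $T_l$ after its first edge, so it lies in $T_i$ at the next period boundary. Sufficiently many periods later it lies in $D$, a contradiction.

*A winning strategy gives a closed set.* Start with a word containing each letter of $S_0$ exactly $|Q|(2|Q|)^J$ times. Whenever the strategy plays $G_j$, form the next word by distributing the positions holding $q$ as evenly as possible over the edges leaving $q$.

We show by induction on $j$ that each $r\in S_j$ occurs at least $|Q|$ times. If a letter occurs $c\ge|Q|$ times, each of its edges receives at least $\lfloor c/|Q|\rfloor\ge c/(2|Q|)$ positions. So the number of positions with a letter in $U_i$ shrinks by a factor of at most $2|Q|$ in a lossy round, and does not shrink in other rounds. Since $U_0\ne\emptyset$ and $U_j=\{r\}$, the bound follows.

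Thus consecutive words have exactly the relations played by the strategy. The words arising in all plays form a closed set, with $n\le|Q|^2(2|Q|)^J$. ∎

### 4.2 Standpoint-GC²

**Theorem 3.** *$\Pi$-finite satisfiability of Standpoint-GC² is in 2ExpTime. Every $\Pi$-finitely satisfiable sentence $\varphi$ has a model, possibly with an infinite domain, with at most $\exp_3(\mathrm{poly}(|\varphi|))$ precisifications.*

*Proof.* Use the notation of Section 3.1 and put $\mathrm{far}(\tau,c,b,b')=(\mathrm{src}(\tau^-),\delta(\tau^-),0)$. Take $Q=\Sigma\uplus\Lambda$ with the following four demands, each of which depends only on $\mathrm{gr}(w,w')$.

1. $w'$ is initial.
2. If $w$ is a non-final word over $\Sigma$, then $w'$ is a step with $\mathrm{pre}(w')=w$.
3. If $w$ is a step, then $w'=\mathrm{post}(w)$.
4. If $w$ is a step, then $w'=\mathrm{far}(w)$.

In a closed set, every word over $\Sigma$ starts a profile, by demands 2 and 3 and the clock. Build a tree whose root has a profile starting with an initial word. For each step $u$ in the profile of an element, create a child, join the two by $\mathrm{link}(u)$, and give the child a profile starting with $\mathrm{far}(u)$. Make all other pairs silent. By Lemma 2, this is an $n$-fold model.

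Conversely, take an $n$-fold model. For each element $a$, choose a set $N(a)$ of at most $nK|\mathcal F|$ other elements that already supply the degree of $a$ in every member. Duplicate members until there are at least $nK|\mathcal F|$ of them.

As in Lemma 3, listing $N(a)$ gives a profile starting with an initial word. For each $a_0\ne a$, listing $N(a)\setminus\{a_0\}$ gives a profile starting with the degrees contributed by $a_0$ and with zero bits. The words of all these profiles form a closed set.

Since $|Q|$ is exponential in $|\varphi|$, Lemmas 1 and 7 give both bounds. ∎

### 4.3 Standpoint-GNFO

**Theorem 4.** *A Standpoint-GNFO sentence $\varphi$ is finitely satisfiable iff it is $\Pi$-finitely satisfiable. This is decidable in 3ExpTime. If it holds, then $\varphi$ has a finite model with at most $\exp_4(\mathrm{poly}(|\varphi|))$ precisifications.*

*Proof.* Take $\Phi$ from Lemma 1. For fixed $n$, its $n$-fold models are described by one GNFO sentence. It consists of $n$ copies of $\Phi$ sharing their shadows, together with the axioms $\forall\bar x\,(P_i\to\hat P)$ and $\forall\bar x\,(\hat P\to\bigvee_iP_i)$.

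Every satisfiable GNFO sentence has a finite model [3]. This extends to constants: make all guards relational by relativising to a fresh unary predicate, append the constants to every relational atom, and quantify them existentially. Hence every $n$-satisfiable $\varphi$ has a finite model with $n$ precisifications. It remains to build a suitable closure system.

*Normal form.* Simplify $\Phi$ from the inside out. Below, $\bar x$ lists the variables of the relevant guard $\alpha$, and $R,P,N$ are fresh.

- Replace a query $\alpha\wedge\beta$ with quantifier-free $\beta$ by $R(\bar x)$. Add $\forall\bar x\,(R\to\alpha\wedge\beta)$ and $\forall\bar x\,(\alpha\to(\beta\to R))$.
- Replace a positive existential query $q$ that occurs as a formula under the guard $\alpha$ by $P(\bar x)$. Add $\forall\bar x\,(\alpha\to P\vee N)$, $\forall\bar x\,(P\to q)$ and $\neg\exists\bar x\,(N\wedge q)$.

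The models of $\Phi$ are the reducts of the models of the result. After prenexing, and taking disjunctive normal forms in the negated queries, the axioms have three shapes:

- **(U)** $\forall\bar x\,(\alpha(\bar x)\to\theta(\bar x))$, with $\theta$ quantifier-free;
- **(E)** $\forall\bar x\,(P(\bar x)\to\exists\bar y\,\theta(\bar x,\bar y))$, with $\theta$ quantifier-free;
- **(F)** $\neg\exists\bar z\,\bigwedge\Gamma$, for a *forbidden* set $\Gamma$ of atoms.

There are exponentially many forbidden sets, each of polynomial size. Let $k\ge1$ bound the number of variables per axiom. By trying all identifications of constants, we may restrict attention to models in which the constants are distinct and denote themselves.

*Types.* A *claim* is a pair $(\Gamma,h)$, where $\Gamma$ is a subset of a forbidden set and $h$ is a partial assignment to its variables. It is true if $h$ extends to an assignment satisfying $\Gamma$.

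A *type* consists of a structure and a set of claims over that structure. The structure satisfies (U), and its universe consists of the constants and some subset of $[k]$. The set of claims satisfies:

- **(K1)** It contains $(\Gamma,h)$ whenever $h$ is total and satisfies $\Gamma$ in the structure.
- **(K2)** It is closed under restricting $h$.
- **(K3)** If it contains $(\Gamma_1,h_1)$ and $(\Gamma_2,h_2)$, and $h_1,h_2$ are defined and equal on all variables common to $\Gamma_1$ and $\Gamma_2$, then it contains $(\Gamma_1\cup\Gamma_2,h_1\cup h_2)$, provided this is a claim.
- **(K4)** It contains no claim whose $\Gamma$ is forbidden.

Let $Q$ be the set of types, which has doubly exponential size. One demand says that the letters of $w$ have a common universe and that $w$ is coherent. There is a further demand for each type $t$, each axiom (E) and each $\bar a$ with $P(\bar a)$ true in $t$. It says that, if $t$ occurs in $w$, then:

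- at every position, the letters of $w$ and $w'$ both contain $\bar a$, and they agree on all atoms and claims over $\bar a$ and the constants;
- at some position where $w$ has $t$, the structure of $w'$ satisfies $\exists\bar y\,\theta(\bar a,\bar y)$.

*From models to closed sets.* In an $n$-fold model, name at most $k$ non-constant elements by distinct members of $[k]$, naming at least one if there are no constants. The induced substructures and true claims in the $n$ members give a word in $Q^n$. The set of all these words is closed. To meet a demand, keep the names of $\bar a$ and also name a witness tuple from a member that has type $t$.

*From closed sets to models.* Let $W\subseteq Q^n$ be closed. We may assume that $W$ is invariant under permuting positions. Exchanging two positions at which $w$ has the letter $t$ then lets us place the witness at any prescribed position holding $t$.

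Build a tree of nodes labelled by words of $W$. For each node, position $i$, axiom (E) and tuple $\bar a$ with $P(\bar a)$ true at position $i$, add a child that meets the demand with a witness at position $i$. The child shares $\bar a$ and the constants with its parent, and its other elements are new. Let $\mathfrak A_i$ be the union of the structures at position $i$.

The nodes containing a given element are connected, and adjacent nodes agree on their common part. So the $i$-th structure of each node is an induced substructure of $\mathfrak A_i$. The elements of every true atom lie in a single node. This gives (U), (E) and the condition on shadows.

For (F), let $g$ satisfy a subset $\Gamma$ of a forbidden set in $\mathfrak A_i$. Let $Y$ be a finite connected set of nodes such that each atom of $g(\Gamma)$ lies in a node of $Y$. We show by induction on $|Y|$ that, for every $\nu\in Y$, the $i$-th type of $\nu$ contains $(\Gamma,h)$, where $h$ restricts $g$ to the variables of $\Gamma$ mapped into $\nu$.

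For $|Y|=1$, this is (K1). Otherwise, remove an edge $\nu\nu'$ from $Y$. Split $\Gamma$ into $\Gamma_1$, covered on the side of $\nu$, and $\Gamma_2$, covered on the side of $\nu'$. Apply the induction hypothesis to $\Gamma_1$ at $\nu$ and to $\Gamma_2$ at $\nu'$. Restrict the second claim to the elements shared by $\nu$ and $\nu'$, using (K2), and transfer it to $\nu$. By connectedness, these shared elements include the values of all common variables of $\Gamma_1$ and $\Gamma_2$, and all values of variables of $\Gamma_2$ that lie in $\nu$. So (K3) completes the induction. Now (K4) gives (F).

Lemma 7 yields the stated bounds. ∎

In particular, a Standpoint-GNFO sentence $\varphi$ is finitely satisfiable iff the translation $\mathrm{Trans}_n(\varphi)$ of [11] is satisfiable for a single value $n=\exp_4(\mathrm{poly}(|\varphi|))$, computable in advance.

## 5 Lower Bounds and Undecidable Fragments

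**Theorem 5.** *Let $\ell=1$ for Standpoint-GC² and $\ell=2$ for Standpoint-GF.*

1. *Finite and $\Pi$-finite satisfiability are both $(\ell+1)$-ExpTime-hard.*
2. *There are finitely satisfiable sentences of size polynomial in $m$ all of whose models have at least $\exp_{\ell+2}(m)$ precisifications.*

*For $\ell=1$, no counting is needed.*

*Proof.* We use a rigid unary predicate $\mathit{Conf}$ for configurations and rigid binary predicates $E_0,E_1$ for transitions.

*Registers.* A *register* gives each configuration, in each precisification, a number below $\exp_\ell(m)$. We need to test registers for zero, equality and successor, at one configuration or across an $E_d$-edge. For $\ell=1$, a register consists of $m$ unary predicates, and the tests are quantifier-free.

For $\ell=2$, use constants $0\ne1$. A register is a predicate $X(x,\bar y)$ giving the bit at address $\bar y\in\{0,1\}^m$. Introduce a guard $\mathit{Ad}(x,x',\bar y,\bar z)$ with guarded axioms saying that:

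- its last $2m$ arguments are 0 or 1;
- $\mathit{Conf}(x)$ implies $\mathit{Ad}(x,x,\bar0,\bar0)$, and $E_d(x,x')$ implies $\mathit{Ad}(x,x',\bar0,\bar0)$;
- it is preserved when any of its last $2m$ arguments is set to 1.

This guard permits quantification over addresses and pairs of addresses, so zero and equality are expressible. Successor says that some bit changes from 0 to 1, all lower bits change from 1 to 0, and all higher bits agree. Comparing two addresses is quantifier-free.

*Hardness.* Take an alternating Turing machine that starts at cell 0 of a blank tape, stays within $\exp_\ell(m)$ cells, and halts on every branch. Let each non-halting configuration have two transitions, numbered 0 and 1. With inputs built into the machine, acceptance is $(\ell+1)$-ExpTime-hard [6].

Each configuration has a rigid state, a rigid scanned symbol and a rigid register $\mathit{Head}$. In each precisification it also has a register $\mathit{Cell}$ and a content symbol. We assert the following.

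- Some configuration has the initial state, $\mathit{Head}=0$, and blank content in every precisification.
- Every configuration satisfies $\Diamond_*(\mathit{Cell}=\mathit{Head})$. Wherever $\mathit{Cell}=\mathit{Head}$, the content is the scanned symbol.
- No configuration is rejecting. Existential ones have an $E_0$- or an $E_1$-successor, and universal ones have both.
- An $E_d$-edge leads from a non-halting configuration to a configuration. It updates the state and $\mathit{Head}$ by transition $d$, and preserves $\mathit{Cell}$. It sets the content to the written symbol if $\mathit{Cell}=\mathit{Head}$ at its source, and preserves the content otherwise.

In any model, induction along paths from the initial configuration shows that each precisification records the correct content of its cell, and that the state, head and scanned symbol are correct. Hence the machine accepts. Conversely, an accepting computation tree gives a finite model with one precisification per cell. This proves (1).

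*Many precisifications.* Take a deterministic machine of size polynomial in $m$ that runs a binary counter and accepts after $T\ge\exp_{\ell+1}(m)$ steps, using at most $\exp_\ell(m+O(1))$ cells. Regard its non-halting states as universal, with two identical transitions, and apply the construction above. Add unary predicates $\mathit{Alive}$ and $\mathit{Left}$ with the axioms
$$\begin{aligned}
\mathit{Conf}(x)&\to\Diamond_*\mathit{Alive}(x),\\
E_0(x,y)&\to(\mathit{Alive}(y)\to \mathit{Alive}(x)\wedge \mathit{Left}(x)),\\
E_1(x,y)&\to(\mathit{Alive}(y)\to \mathit{Alive}(x)\wedge\neg \mathit{Left}(x)).
\end{aligned}$$
An $E_0$-successor and an $E_1$-successor of a configuration are alive in disjoint sets of precisifications, both contained in the set where that configuration is alive. So the initial configuration is alive in at least $2^T$ precisifications.

For a finite model, take the full binary computation tree with one precisification for each pair of a cell and a leaf. Let $\mathit{Alive}$ mark the branch to that leaf, and let $\mathit{Left}$ record its directions. This proves (2). ∎

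**Corollary 2.** *Finite satisfiability is 3ExpTime-complete for Standpoint-GF and Standpoint-GNFO. $\Pi$-finite satisfiability is 2ExpTime-complete for Standpoint-GC². The heights of the exponential bounds in Theorems 3 and 4 cannot be lowered.*

Besides GNFO, the first-order fragments treated in [11] are two-variable logic with counting and the triguarded fragment. Both contain equality-free two-variable logic, so the next result excludes them. It uses precisifications to simulate a third variable, following Kontchakov, Kurucz and Zakharyaschev [16].

**Proposition 1.** *Finite and $\Pi$-finite satisfiability are undecidable for equality-free two-variable logic extended by rigidity axioms and the single sentence $\forall x\,\Diamond_*D(x)$.*

*Proof.* It is undecidable whether a finite set of Wang tiles admits a periodic tiling [13]. Take rigid binary predicates $S$ and $T_t$, and unary predicates $H_t,V_t$, for each tile $t$. Besides $\forall x\,\Diamond_*D(x)$, assert that:

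- $\forall x\exists y\,S(x,y)$ holds, and each pair satisfies exactly one $T_t$;
- $D(y)$ implies $T_t(x,y)\leftrightarrow H_t(x)$ and $T_t(y,x)\leftrightarrow V_t(x)$;
- along $S$, the predicates $H_t$ respect horizontal compatibility and the predicates $V_t$ respect vertical compatibility.

A tiling of $\mathbb Z_p^2$ gives a model on $\mathbb Z_p$, with one precisification for each singleton value of $D$.

Conversely, take a model with finite $\Pi$ and an infinite $S$-walk $a_0,a_1,\dots$. Place at $(i,j)$ the tile of $(a_i,a_j)$. A precisification satisfying $D(a_j)$ shows that row $j$ and column $j$ are correctly tiled. Some $a_p,a_q$ with $p<q$ agree on all unary predicates in all precisifications. Then rows $p$ and $q$ coincide, as do columns $p$ and $q$. This yields a periodic tiling. ∎

## 6 Example in the Hydrography Domain

Consider Example 1 together with $\forall x\,\mathit{Trib}(x)$, and retain only the truth values of $\mathit{River}$. An edge supplied by (W3) becomes a word over $\{00,01,11\}$ containing $01$. Each letter records the values at the two ends in one precisification. In a finite model, such edges would contain a cycle. The cycle would solve the balance system whose instances are these words, with effect $[\text{second components}]-[\text{first components}]$.

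This system has a simple certificate. Let $f(u)$ be the position of the first $01$ in $u$. Set $\rho(u,v)$ to $0$, $1$ or $\infty$ according as $f(u)$ is greater than, equal to or less than $f(v)$. This depends only on the pattern of $(u,v)$ and satisfies (C1). For (C2), take the linear functional that reads the bit at position $f(v)$. It sends $\partial u$ to $\rho(u,v)$ whenever $u\preccurlyeq v$. One finite table thus rules out every number of precisifications.

Counting separates the two notions of finiteness. Suppose instead that every watercourse feeds at most one watercourse and is fed by at least two. An infinite binary tree with one precisification satisfies this, while counting edges excludes every finite domain. Theorem 3 therefore cannot replace Theorem 2.

## 7 Related Work

Most decidability results in first-order modal logic rely on monodicity [20]. The closest ones concern monodic standpoint two-variable logic with counting [10], and monodic guarded and counting fragments with non-rigid constants [1]. In [10], a single rigid binary predicate is shown to cause undecidability in the presence of nominals, inverses and functionality. Artale, Lutz and Toman [2] allow modalised roles in $\mathcal{ALCQI}$ and prove 2ExpTime-completeness over arbitrary models. Corollary 1 supplies decidability over finite domains, and our encoding of tape cells by precisifications is in the spirit of their lower bound.

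Balance systems can be viewed as orbit-finite linear programs over the atomless Boolean algebra. Ghosh, Hofman and Lasota [7] decide orbit-finite linear programming over equality atoms and ask about richer structures. Hofman and Lasota [15] treat ordered data with one atom per equation index.

Lemma 6 builds on the Gröbner theory of ordered surjections of Sam and Snowden [19]. Related algorithms for equivariant ideals appear in [8, 9]. Using Ramsey theory to make a witness depend on finitely many patterns follows the method of canonical functions [5]. Our contribution to these techniques is Lemma 4, which applies that method to ratios of dual solutions and so reduces non-negative solvability to linear algebra.

The game of Section 4.1 comes from population control [4], with precisifications in the place of agents. The normal forms and type constructions for the plain logics follow standard practice [3, 17, 18].

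## 8 Conclusions and Future Work

Over GC² and GF, finite model reasoning remains decidable with no restriction on standpoint modalities. The same holds over GNFO when modalities are guarded. In these logics, rigid relations can force infinitely many precisifications. It is decidable whether finitely many suffice, and if they do, their number has an elementary bound of known height.

The main open question is the complexity of finite satisfiability for Standpoint-GC². We have shown 2ExpTime-hardness, while our algorithm terminates by a well-quasi-order argument. Our results on counting also do not cover ABoxes, transitive roles or role chains. For applications, it would be useful to identify modelling patterns with rigid relations that need only polynomially many precisifications.
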